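\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

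\title{A turnpike theorem without hyperbolicity and the birth of periodic turnpikes in nonlinear optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study smooth families of finite-dimensional nonlinear optimal control problems with compact constraint sets. At one value of the parameter, the problem is assumed strictly dissipative at an interior steady state, with a controllable linearization and the strong Legendre condition. Hyperbolicity is not assumed: the flat reduction of the second variation may have any number $2d$ of purely imaginary roots, with any multiplicities. For nearby parameters we construct a first-order variational problem in $\R^d$ that governs all long horizons. Every optimal trajectory whose endpoints can be joined to the steady state in bounded time is, up to two exponentially decaying boundary layers, the lift of an exact minimizer of this problem. A converse holds, and the optimal average costs coincide. We deduce a Hopf theorem for turnpikes. If positivity of the second variation is lost transversally at a single simple nonzero frequency, and if a quartic coefficient does not vanish, then the steady turnpike gives way to a unique periodic orbit, which is optimal among all admissible trajectories, in any state dimension. One turnpike estimate holds uniformly through the transition. Its exponential rate is of the order of the square root of the distance to the critical parameter, where it reduces to the sharp rate $1/t$.
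\end{abstract}

\section{Introduction}
\subsection{Main objective}
The exponential turnpike theorem of \cite{TZ15} describes long optimal trajectories when the optimality system is hyperbolic at the optimal steady state: two boundary layers are joined by an almost stationary arc. Fliess, Lobry and Tr\'elat \cite{FLT} have shown how to read this hyperbolicity on a flat output $y$. The optimality system of a controllable linear-quadratic problem reduces to a polynomial matrix equation $\cE(D)y=0$, and the layers come from the roots of $\det\cE$ with nonzero real part. They point out that purely imaginary roots create oscillatory or polynomial modes which can destroy the estimate. They list nonlinear problems, periodic turnpikes and manifold turnpikes among the open directions.

These directions meet in one question. When a target or a weight varies in a nonlinear problem, roots of $\det\cE$ may reach the imaginary axis, and the steady state may stop being optimal. \emph{What do the optimal trajectories do then?} The center manifold theorem does not answer this question, because it describes extremals. A center manifold may carry many periodic, quasi-periodic and chaotic extremals. Each of them has to be compared with all admissible trajectories, which do not lie on the manifold, over horizons so long that no error proportional to the duration can be tolerated.

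We answer the question for general nonlinear dynamics with compact constraint sets. Our assumptions bear on a single value $\alpha=0$ of the parameter: strict dissipativity at an interior steady state, controllability of the linearization, and the strong Legendre condition. The conclusions hold for small $\alpha$, and for endpoints that can be joined to the steady state in bounded time.
\begin{itemize}
\item \emph{Reduction} (Theorem~\ref{mainth}). If $\det\cE$ has $2d$ purely imaginary roots, there are a Lagrangian $L_\alpha(\xi,\dot\xi)$ on $\R^d$, uniformly convex in $\dot\xi$, and a map $\Phi_\alpha$ with the following property. Outside two intervals of bounded length, every optimal pair on a long interval $[0,T]$ satisfies
$$
\big\vert (x(t),u(t))-\Phi_\alpha(\xi(t),\dot\xi(t))\big\vert\leq C\big(e^{-\mu t}+e^{-\mu(T-t)}\big)
$$
for some \emph{minimizer} $\xi$ of $\int L_\alpha$. The constants do not depend on $T$ or $\alpha$. Conversely, minimizers of $\int L_\alpha$ lift to trajectories that are exponentially close to optimal ones away from the ends. For $d=0$ this is the classical theorem.
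\item \emph{Bifurcation} (Theorem~\ref{hopfth}). Suppose that $\alpha$ is scalar, that $\cE$ loses positivity transversally at one simple nonzero frequency as $\alpha$ becomes positive, and that a quartic coefficient is nonzero. Then the turnpike $\Gamma_\alpha$ is a steady state for $\alpha\leq0$, and a globally optimal periodic orbit of size $\sqrt\alpha$ for $\alpha>0$. With $s=\min(t,T-t)$,
\begin{equation}\label{hopfest}
\dist\big((x(t),u(t)),\Gamma_\alpha\big)\leq C\,\frac{e^{-c\sqrt{|\alpha|}\,s}}{1+s}+\frac{C}{T}\,\mathbf 1_{\{\alpha>0\}} .
\end{equation}
\end{itemize}
The main difficulty is that the reduced position $\xi$ depends on both the state and the costate. A continuous path for one problem is therefore discontinuous for the other, and competitors cannot be exchanged directly. The key observation (Lemma~\ref{corner}) is that a corner of either problem can be rounded \emph{in the other problem} with a strict gain, provided that this is done over a long enough, but fixed, time. The reason is that the controllability Gramian of purely imaginary modes diverges in both directions of time.

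\subsection{Bibliographical comments}

\paragraph{Turnpike theory.}
The hyperbolic case is treated in \cite{TZ15,SZ}, and the role of dissipativity in \cite{FKJB}. The survey \cite{TZ25} contains an example of a periodic turnpike in an autonomous planar problem. A nonhyperbolic situation with a special structure leads to the linear turnpike of \cite{T23}. A square-root degeneration of the rate near a stationary bifurcation of a mean-field game is discussed in \cite{Kar}. We take the operator $\cE$ from \cite{FLT}. Only the linearized system has to be flat here.

\paragraph{Optimal periodic control.}
The $\Pi$-test \cite{BFG,BG,Col} says that some periodic trajectory is better than the steady state when $\cE(i\nu)$ has a negative eigenvalue. It does not say that the optimal regime is periodic. Periodic minimizers are known to exist for planar problems and for scalar second-order variational problems, by arguments from plane topology \cite{LM,MZ,AB}. Hopf bifurcations of optimal paths are classical in discounted growth models \cite{BN}, where concavity makes the bounded extremals optimal. No such convexity is available here. We know of no earlier general theorem proving, without discount and in arbitrary dimension, that the regime which replaces the steady state is periodic.

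\paragraph{Center manifolds and minimizers.}
That the flow on a center manifold inherits a Hamiltonian, and under suitable conditions a Lagrangian, structure is the subject of Mielke's monograph \cite{Mie}. This is a reduction of extremals. What we add is the correspondence between minimizers, uniformly in the horizon. For Tonelli Hamiltonians, the closest ideas are the symplectic invariance of Aubry and Mather sets \cite{Ber} and their localization in normally hyperbolic cylinders \cite{BKZ}. We use standard results on invariant foliations \cite{Fen,SSTC}, their symplectic properties \cite{DLS}, and the normal form of the Hamiltonian Hopf bifurcation \cite{vdM}. The periodic extremals of that bifurcation are well known. Our point is that exactly one of them is optimal.

\subsection{Structure of the article}
Section~\ref{secex} presents a flat system with a quadratic tracking cost. Section~\ref{secflat} states the assumptions and confines optimal trajectories near the steady state. Section~\ref{seccenter} builds the reduced problem and compares corners. The reduction theorem is proved in Section~\ref{secmain} and the bifurcation theorem in Section~\ref{sechopf}. Section~\ref{secconc} lists what remains open.

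\section{A motivating example: a quadratic tracking problem}\label{secex}

Consider the system and the cost
\begin{equation}\label{example}
\begin{gathered}
\dot x_1=x_2,\qquad \dot x_2=-x_1+u,\qquad \dot x_3=-x_3+u+x_1^2,\\
\frac12\int_0^T\big(u^2+(x_3-\alpha)^2\big)\,\dd t ,
\end{gathered}
\end{equation}
with $x$ and $u$ restricted to arbitrary compact neighborhoods of the origin. The system is flat near the origin, with flat output $x_1-x_2+x_3$. For small $\alpha$, the static problem has a unique and nondegenerate minimizer. Its cost is $\alpha^2/4+\OO(\alpha^3)$, and both $\bar x_1$ and the multiplier $\bar p_3$ of the third equation are $\alpha/2+\OO(\alpha^2)$. Nothing happens to the static problem at $\alpha=0$.

The linearized system is parametrized by
$$
x_1=(1+D)y,\qquad x_3=(1+2\bar x_1+D^2)y,\qquad u=(1+D)(1+D^2)y,
$$
where $D=\dd/\dd t$. The second variation has the integrand $u^2+x_3^2-2\bar p_3x_1^2$, so that its symbol is
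\begin{equation}\label{exsymbol}
\cE_\alpha(i\nu)=(1+\nu^2)(1-\nu^2)^2+(1+2\bar x_1-\nu^2)^2-2\bar p_3(1+\nu^2).
\end{equation}
Thus $\cE_0(i\nu)=(2+\nu^2)(1-\nu^2)^2$ and $\cE_\alpha(i)=-2\alpha+\OO(\alpha^2)$. At $\alpha=0$, the linear-quadratic approximation is a semidefinite problem with an oscillatory mode, as in \cite{FLT}.

\begin{proposition}
For small $\alpha>0$, the optimal long-run average cost of \eqref{example} is $\alpha^2/28+\mathrm o(\alpha^2)$. It is attained by a unique periodic orbit, on which $x_1=\sqrt{12\alpha/7}\,\cos t+\OO(\alpha)$ over one period. For small $|\alpha|$ and small endpoints, the optimal trajectories satisfy \eqref{hopfest}.
\end{proposition}

\begin{proof}
We check the assumptions of Theorem~\ref{hopfth}. For $\alpha=0$ and $S=-\eps(4x_1^2x_3+x_1x_2^3)$, the running cost minus $\dot S$ is
$$
\tfrac12(u^2+x_3^2)+\eps(4x_1^4-3x_1^2x_2^2+x_2^4)+\eps\,\OO\big((|u|+|x_3|)(x_1^2+x_2^2)\big).
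$$
For small $\eps$, this is at least $c(u^2+|x|^4)$ on the constraint set. This gives \ref{H1} and, by Lemma~\ref{normal}, the quartic condition. Assumptions \ref{H2} and \ref{H3} are clear, and \ref{H4} and \ref{H5} follow from \eqref{exsymbol}.

It remains to find the constants. On the optimal orbit, $x_1=\sqrt{2\kappa\alpha}\cos t+\OO(\alpha)$ for some $\kappa>0$, so that $x_1^2=\kappa\alpha(1+\cos2t)+\mathrm o(\alpha)$. Using the third equation and minimizing over the harmonics $0$ and $2$ of $u$, we find that the mean cost is at least
$$
\alpha^2\big(\tfrac14(\kappa-1)^2+\tfrac1{24}\kappa^2\big)+\mathrm o(\alpha^2).
$$
For every $\kappa$ this value is attained: add harmonics $0$ and $2$ of size $\OO(\alpha)$ to $\sqrt{2\kappa\alpha}\cos t$, set $u=\ddot x_1+x_1$, and take the periodic solution $x_3$. Hence $\kappa=6/7$.
\end{proof}

So the optimal regime is asymptotically seven times cheaper than the best steady state, although the cost is convex and the target is arbitrarily small.

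\section{Flat reduction at a dissipative steady state}\label{secflat}

\subsection{The problem}
Let $X\subset\R^n$ and $U\subset\R^m$ be compact neighborhoods of the origin. We consider
\begin{equation}\label{prob}
\left\{
\begin{aligned}
&\dot x=f_\alpha(x,u),\qquad (x(t),u(t))\in X\times U,\\
&x(0)=x^0,\qquad x(T)=x^1,\\
&\min\int_0^T\ell_\alpha(x,u)\,\dd t .
\end{aligned}
\right.
\end{equation}
The parameter $\alpha$ is finite-dimensional, $f$ and $\ell$ are $C^\infty$ in $(\alpha,x,u)$, and $f_0(0,0)=0$, $\ell_0(0,0)=0$. We assume the following throughout.
\begin{enumerate}[label={\rm (H\arabic*)},leftmargin=2.6em]
\item\label{H1} There is $S\in C^1(\R^n)$ such that $\rho=\ell_0-\nabla S\cdot f_0$ is positive on $(X\times U)\setminus\{(0,0)\}$.
\item\label{H2} The pair $(A,B)=(\partial_xf_0,\partial_uf_0)(0,0)$ is controllable.
\item\label{H3} Let $Q$ be the Hessian of $\ell_0-\nabla S(0)\cdot f_0$ with respect to $(x,u)$ at the origin. Its block $R$ corresponding to $u$ is positive definite.
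\end{enumerate}
No lower bound on $\rho$ near the origin is required, and nothing is assumed for $\alpha\neq0$.

\begin{definition}
Let $\Theta\geq1$. The endpoints are \emph{$\Theta$-connected} if, for the value of $\alpha$ considered, $x^0$ can be steered to $0$, and $0$ to $x^1$, by admissible trajectories of duration at most $\Theta$.
\end{definition}

The parameter is always close to $0$. The word \emph{small} refers to a neighborhood of the origin that does not depend on $T$ or $\alpha$. The positive constants $C$ and $c$ do not depend on them either.

\subsection{The reduced Euler-Lagrange operator}
By \ref{H2}, the linearized system has a flat parametrization $x=\cX(D)y$, $u=\cU(D)y$. Following \cite{FLT}, we set
\begin{equation}\label{Edef}
\cE(D)=\begin{pmatrix}\cX(-D)\\ \cU(-D)\end{pmatrix}^{\!\top}Q\begin{pmatrix}\cX(D)\\ \cU(D)\end{pmatrix}.
\end{equation}
Adding $\nabla S_1\cdot f_\alpha$ to $\ell_\alpha$ and $S_1$ to $S$, with $S_1$ smooth, changes neither the optimal trajectories, nor $\rho$, nor $\cE$. Roots and eigenvalues are always counted with multiplicity.

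\begin{proposition}\label{factor}
After such a modification, $\nabla S(0)=0$ and
$$
\ell_0=\tfrac12|v|^2+\OO(|x|^3+|u|^3),\qquad v=R^{1/2}(u-Fx),
$$
where $\hat A=A+BF$ has its spectrum in the closed left half-plane. If $\hat A$ has $d$ purely imaginary eigenvalues, then $\det\cE$ has $2d$ purely imaginary roots. Moreover $\cE(i\nu)\geq0$ for every real $\nu$.
\end{proposition}

\begin{proof}
A linear $S_1$ gives $\nabla S(0)=0$. Then $\ell_0\geq\nabla S\cdot f_0=\mathrm o(|x|+|u|)$, so the origin is a critical point of $\ell_0$, with Hessian $Q$. Let $(x,u)$ be a bounded trajectory of the linearized system from $0$ to $0$. By \ref{H2} and the implicit function theorem, there is an admissible trajectory $\eps(x,u)+\OO(\eps^2)$ from $0$ to $0$. Its cost is nonnegative by \ref{H1}. Hence the integral of the quadratic form $Q(x,u)$ is nonnegative.

By a theorem of Willems \cite{Wil}, this property, with \ref{H2} and \ref{H3}, implies that the algebraic Riccati equation has a symmetric solution $P$ whose closed-loop matrix has its spectrum in the closed left half-plane. This means that
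$$
\tfrac12Q(x,u)+x^\top P(Ax+Bu)=\tfrac12|v|^2 ,
$$
with $v$ as stated. We add $S_1=\frac12x^\top Px$.

Now $\cE(D)=\cF(-D)^\top\cF(D)$ with $\cF=R^{1/2}(\cU-F\cX)$. The flat parametrization is a bijection, commuting with $D$, between the solutions of $\cF(D)y=0$ and those of $\dot x=\hat Ax$. So $\det\cF$ is proportional to the characteristic polynomial of $\hat A$.
\end{proof}

We keep this normalization. Since $\ell_0(0,u)=\rho(0,u)>0$ for $u\neq0$ and $R>0$, the maximum in
$$
H_\alpha(x,p)=\max_{u\in U}\big(p\cdot f_\alpha(x,u)-\ell_\alpha(x,u)\big)
$$
is attained at a single point for small $z=(x,p)$, and this point is a smooth function of $(\alpha,z)$. Let $\phi_t$ be the Hamiltonian flow. Its small orbits project to admissible trajectories. With $\hat B=BR^{-1/2}$, the linearized flow at $\alpha=0$, $z=0$ is $\dot z=\mathbb Az$, that is,
\begin{equation}\label{lin}
\dot x=\hat Ax+\hat Bv,\qquad v=\hat B^\top p,\qquad \dot p=-\hat A^\top p .
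\end{equation}
Its solutions satisfy $\frac{\dd}{\dd t}(p\cdot x)=|v|^2$.

Let $J_t(z)$ be the cost of the orbit of $z$ on $[0,t]$. By \ref{H2}, two small states $x,x'$ are joined in time $t$ by a unique small orbit, uniformly for $t$ in a compact subset of $(0,\infty)$. Its cost $h_t(x,x')$ is smooth. If $p,p'$ are its initial and final costates, the first variation formula gives
\begin{equation}\label{firstvar}
\dd J_t=\phi_t^*(p\,\dd x)-p\,\dd x,\qquad \dd h_t=p'\,\dd x'-p\,\dd x .
\end{equation}
In particular, small endpoints are $1$-connected.

Choose state coordinates $x=(x_c,x_s)$ in which $\hat A=\diag(A_c,A_s)$, where $A_c$ is the $d\times d$ block with imaginary spectrum. Split $p=(p_c,p_s)$ accordingly, and let $B_c$ be the upper block of $\hat B$. The pair $(A_c,B_c)$ is controllable. Let $E^s\oplus E^c\oplus E^u$ be the stable, center and unstable splitting of $\mathbb A$.

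\begin{lemma}\label{linear}
There is a symmetric matrix $N$ such that
$$
M=B_cB_c^\top-A_cN-NA_c^\top
$$
is positive definite. The functions $\xi=x_c+Np_c$ and $\eta=p_c$ are symplectic coordinates on $E^c$, in which the quadratic part of $H_0$ is
\begin{equation}\label{K2}
K^{(2)}(\xi,\eta)=\eta\cdot A_c\xi+\tfrac12\eta^\top M\eta .
\end{equation}
Moreover $p_c$ vanishes on $E^s\oplus E^u$, and $(x,p_c)$ are coordinates on each of $E^s\oplus E^c$ and $E^c\oplus E^u$.
\end{lemma}

\begin{proof}
If no such $N$ existed, the separation theorem would give a symmetric $Z\geq0$, $Z\neq0$, with $\tr(ZM)\leq0$ for all $N$. Then $ZA_c=-A_c^\top Z$ and $ZB_c=0$. Hence $ZA_c^jB_c=0$ for all $j$, which contradicts controllability.

By \eqref{lin}, $E^s=\{x_c=0,\ p=0\}$ and $E^s\oplus E^c=\{p_s=0\}$. So $(x_c,p_c)$ are symplectic coordinates on $E^c$, where the quadratic Hamiltonian is $p_c\cdot A_cx_c+\frac12|B_c^\top p_c|^2$. This gives \eqref{K2}. Since $\dot p_c=-A_c^\top p_c$, we have $p_c=0$ on $E^s\oplus E^u$.

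Finally, consider a solution in $E^c\oplus E^u$ with $x(0)=0$ and $p_c=0$. As $t\to-\infty$, $p$ decays exponentially and $x$ grows at most polynomially. Therefore $\int_{-\infty}^0|\hat B^\top p|^2=p(0)\cdot x(0)=0$, and $p=0$. As $E^c\oplus E^u$ has dimension $n+d$, the last claim follows.
\end{proof}

\subsection{Confinement of optimal trajectories}

\begin{lemma}\label{conf}
Given $\Theta\geq1$ and $\eps>0$, there are $\alpha_0,t_0,\delta>0$ such that the following holds for $|\alpha|\leq\alpha_0$ and $T\geq2t_0+3$.
\begin{enumerate}[label={\rm(\roman*)}]
\item On $[t_0,T-t_0]$, every optimal trajectory with $\Theta$-connected endpoints is the projection of an orbit of $\phi$ with $|z|\leq\eps$.
\item If $|x^0|,|x^1|\leq\delta$, optimal trajectories exist, and they have this property on all of $[0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Using $h_t$ with $t\in[1,2]$, we can go from a small state $x$ to $0$, or back, in time $1$ at cost $\OO(|x|+|\alpha|)$. We can also go from $0$ to $0$ in any time $t\geq1$ at cost $\OO(|\alpha|t)$. Compare an optimal trajectory with such a path, and use $\ell_\alpha-\nabla S\cdot f_\alpha\geq\rho-C|\alpha|$. If $t_2-t_1\geq3$ and $x(t_1),x(t_2)$ are small, we get
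\begin{equation}\label{exc}
\int_{t_1}^{t_2}\rho\,\dd t\leq C_1\big(|x(t_1)|+|x(t_2)|\big)+C_1|\alpha|(t_2-t_1).
\end{equation}
We may also take $t_1=0$ or $t_2=T$, provided that $t_2-t_1\geq2\Theta+1$ and that a constant $C_\Theta$ is added on the right.

Let $\delta$ be small, let $\rho_\delta>0$ be the minimum of $\rho$ on $\{|x|\geq\delta\}$, and assume that $C_1|\alpha|\leq\min(\delta,\rho_\delta/2)$. Set $Z=\{t:|x(t)|\leq\delta\}$. If $t_2$ is the first point of $Z\cup\{T\}$ in $[2\Theta+1,T]$, then
$$
\rho_\delta(t_2-2\Theta-1)\leq C_\Theta'+\rho_\delta t_2/2 .
$$
So $Z$ meets $[0,t_0]$ for some $t_0$ independent of $T$ and $\alpha$. In the same way it meets $[T-t_0,T]$. In case (ii), $Z$ contains $0$ and $T$.

Let $I$ be an interval of length $3$ between the first and the last point of $Z$. Let $[t_1,t_2]\supset I$ be the smallest interval with endpoints in $Z$. We have $\rho\geq\rho_\delta$ on $(t_1,t_2)\setminus I$, so the last term of \eqref{exc} is at most $3\delta+\frac12\int_{t_1}^{t_2}\rho$. Hence $\int_I\rho\leq C\delta$. As $\delta\to0$, the state therefore tends to $0$ uniformly on such intervals, and the control tends to $0$ in measure.

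The state constraint is then inactive, and the maximum principle gives a multiplier $(p,p^0)\neq0$ with $p^0\geq0$. Normalize it by $|p|+p^0=1$ at the left end of $I$. Any limit as $\delta\to0$ satisfies $\dot p=-A^\top p$ and $B^\top p=0$ on $I$, so it has $p=0$ by \ref{H2}. Thus $p^0>0$ and $p/p^0$ is uniformly small. The control is the unique maximizer above, and the trajectory is the projection of a small orbit.

The same argument applies to relaxed controls, among which a minimizer exists. In case (ii), the maximum condition shows that this minimizer is an ordinary control.
\end{proof}

Let $V_T$ be the value of \eqref{prob} for $x^0=x^1=0$. By subadditivity,
$$
c_\alpha=\lim_{T\to\infty}\frac{V_T}T=\inf_{T\geq1}\frac{V_T}T
$$
exists, and $c_\alpha=\OO(|\alpha|)$. It is the \emph{optimal average cost}, in the sense that every admissible trajectory, with any endpoints, satisfies
\begin{equation}\label{lower}
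\int_0^T\ell_\alpha\,\dd t\geq c_\alpha T-C .
\end{equation}
Indeed, fix a small ball around $0$. Outside it, $\ell_\alpha-\nabla S\cdot f_\alpha\geq c_\alpha$ for small $\alpha$. The arc between the first and the last visit to the ball can be completed to a loop at $0$ in bounded time and at bounded cost.

\section{Partially hyperbolic two-point problems}\label{seccenter}

\subsection{Center coordinates}
Fix $\gamma>0$ smaller than the absolute value of every nonzero real part of an eigenvalue of $\mathbb A$. Fix also a large integer $k$.

\begin{proposition}\label{coord}
Near the origin there are coordinates $z=(a,\zeta,b)$, with $a\in E^s$, $b\in E^u$ and $\zeta=(\xi,\eta)\in\R^{2d}$, and functions $K_\alpha(\zeta)$ and $\Sigma_\alpha(z)$, all jointly of class $C^k$ with the parameter, which have the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item For $\alpha=0$, the coordinates vanish at the origin. Their linear part is given by the spectral splitting and Lemma~\ref{linear}, and $K_0=K^{(2)}+\OO(|\zeta|^3)$.
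\item If $Z_\alpha$ is the Hamiltonian vector field of $K_\alpha$, the flow $\phi$ reads
\begin{equation}\label{fenichel}
\dot a=\Lambda^s_\alpha(z)a,\qquad \dot b=\Lambda^u_\alpha(z)b,\qquad \dot\zeta=Z_\alpha(\zeta)+\OO(|a||b|),
\end{equation}
where $\Lambda_0^s(0)$ and $\Lambda_0^u(0)$ are the restrictions of $\mathbb A$ to $E^s$ and $E^u$.
\item On each of the manifolds $W^{cs}=\{b=0\}$ and $W^{cu}=\{a=0\}$,
\begin{equation}\label{exact}
H_\alpha=K_\alpha(\zeta),\qquad p\,\dd x=\eta\,\dd\xi+\dd\Sigma_\alpha .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Treat $\alpha$ as a center variable, and cut off the difference between $H_\alpha$ and the quadratic part of $H_0$ outside $\{|z|\leq r_1,\ |\alpha|\leq r_1^3\}$. After rescaling, this gives a Hamiltonian flow that is a compactly supported perturbation of \eqref{lin}, of size $\OO(r_1)$ in any $C^j$ norm.

We use the following standard facts \cite{Fen}, \cite[Chapter 5]{SSTC}. If $r_1$ is small enough, the modified flow has invariant graphs $W^c$, $W^{cs}$, $W^{cu}$ over $E^c$, $E^s\oplus E^c$, $E^c\oplus E^u$, of any prescribed finite smoothness. There are equally smooth retractions $\pi^s:W^{cs}\to W^c$ and $\pi^u:W^{cu}\to W^c$ that commute with the flow. At the origin they are tangent to the spectral projections. For $t\geq0$, the map $\phi_t-\phi_t\circ\pi^s$ is $\OO(e^{-\gamma t})$ in $C^1$ on compact subsets of $W^{cs}$, while $\phi_t\circ\pi^s$ is $\OO(e^{\gamma t/8})$ in $C^1$. The same holds for $\pi^u$ in reversed time.

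The flow preserves $H_\alpha$ and the form $\Omega=\dd p\wedge\dd x$. Letting $t\to\infty$, we obtain as in \cite{DLS}
\begin{equation}\label{pull}
H_\alpha=H_\alpha\circ\pi^s,\qquad \Omega=(\pi^s)^*\Omega\qquad\text{on }W^{cs},
\end{equation}
and similarly on $W^{cu}$.

Straighten $W^{cs}$ and $W^{cu}$, and take a family of Darboux charts of $W^c$ with the linear part of Lemma~\ref{linear}. Then replace $\zeta$ by $\pi^s(a,\zeta,0)+\pi^u(0,\zeta,b)-\zeta$. The difference $\dot\zeta-Z_\alpha(\zeta)$ now vanishes for $a=0$ and for $b=0$, which gives \eqref{fenichel}. By \eqref{pull}, the form $p\,\dd x-\eta\,\dd\xi$ has local primitives $\Sigma^s$ on $W^{cs}$ and $\Sigma^u$ on $W^{cu}$, which we may take equal on $W^c$. Set $\Sigma_\alpha=\Sigma^s(a,\zeta)+\Sigma^u(\zeta,b)-\Sigma^s(0,\zeta)$.
\end{proof}

Everything below is valid for any such family of Darboux charts. We drop the index of $\Sigma$. Orbits of $Z_\alpha$ are called \emph{reduced orbits}. Their \emph{action} is $J^c=\int(\eta\cdot\dot\xi-K_\alpha)\,\dd t$, and the cost of an orbit of $\phi$ is written $J$. Since $M>0$, reduced orbits have functions $J_t^c$ and $h_t^c$ as in \eqref{firstvar}. The spectrum on $E^c$ being imaginary, Gronwall's lemma shows that two small reduced orbits separate slowly:
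\begin{equation}\label{slow}
|\zeta(t)-\zeta'(t)|\leq Ce^{\gamma|t|/8}\,|\zeta(0)-\zeta'(0)| .
\end{equation}

\begin{lemma}\label{shadow}
Let $z=(a,\zeta,b)$ be a small orbit on $[0,T]$, with $T$ large. Then
$$
|a(t)|\leq Ce^{-\gamma t}|a(0)|,\qquad |b(t)|\leq Ce^{-\gamma(T-t)}|b(T)| .
$$
There is a reduced orbit $\bar\zeta$, called the shadow of $z$, such that $|\zeta-\bar\zeta|\leq Ce^{-\gamma T/2}$ on $[0,T]$ and
\begin{equation}\label{action}
J(z)=J^c(\bar\zeta)+\Sigma(z(T))-\Sigma(z(0))+\OO(e^{-\gamma T/2}).
\end{equation}
For orbits in $W^{cs}$ or $W^{cu}$, this holds for every $T$, with $\bar\zeta=\zeta$ and no error.
\end{lemma}

\begin{proof}
The bounds on $a$ and $b$ follow from \eqref{fenichel}, and they give $|a||b|\leq Ce^{-\gamma T}$. By Gronwall's lemma, the reduced orbit with $\bar\zeta(0)=\zeta(0)$ stays within $Ce^{-7\gamma T/8}$ of $\zeta$. Along the flow, the quantity
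$$
(p\cdot\dot x-H_\alpha)-(\eta\cdot\partial_\eta K_\alpha-K_\alpha)-\dot\Sigma
$$
is a $C^2$ function of $z$. By \eqref{exact} it vanishes for $a=0$ and for $b=0$, so it is $\OO(|a||b|)$. Integration gives \eqref{action}.
\end{proof}

\subsection{Rounding corners}
Let $z,z'$ be small. Follow the orbit of $z$ on $[-\tau,0]$, and then the orbit of $z'$ on $[0,\tau]$. To \emph{round} this broken orbit is to replace it by the small orbit that has the same states at times $\pm\tau$. The gain is
$$
G_\tau(z,z')=J_\tau(\phi_{-\tau}z)+J_\tau(z')-h_{2\tau}\big(x(\phi_{-\tau}z),x(\phi_\tau z')\big).
$$
We define $G^c_\tau(\zeta,\zeta')$ for reduced orbits in the same way, with $\xi$ in place of $x$.

\begin{lemma}\label{corner}
There are $\tau_0\geq1$ and $\kappa>0$ such that the following holds for $\tau\in[\tau_0,2\tau_0]$ and for small $z,z'$ lying both in $W^{cs}$ or both in $W^{cu}$.
\begin{enumerate}[label={\rm(\alph*)}]
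\item If $z$ and $z'$ have the same $(a,\xi,b)$, then
$$G_\tau(z,z')+\Sigma(z')-\Sigma(z)\geq\kappa|\eta-\eta'|^2 .$$
\item If $z$ and $z'$ have the same $x$, then
$$G^c_\tau(\zeta,\zeta')-\Sigma(z')+\Sigma(z)\geq\kappa|\eta-\eta'|^2 .$$
\end{enumerate}
In both cases $|z-z'|\leq C|\eta-\eta'|$.
\end{lemma}

\begin{proof}
By Lemma~\ref{linear}, $(x,\eta)$ are coordinates on $W^{cs}$ and on $W^{cu}$. So in both cases, for fixed $z$, the point $z'$ ranges over a $d$-dimensional manifold parametrized by $\eta'$. This gives the last claim.

Let $g(\eta')$ be the left-hand side. It vanishes at $\eta'=\eta$. In case (a), $\dd\xi=0$ along the manifold, so \eqref{firstvar} and \eqref{exact} give
$$
\dd g=(p_+-\hat p)\cdot\dd x_+ .
$$
Here $(x_+,p_+)=\phi_\tau z'$, and $\hat p$ is the final costate of the rounded orbit. In case (b), $\dd x=0$, and we obtain $\dd g=(\eta_+-\hat\eta)\cdot\dd\xi_+$ with the corresponding notation. Thus $\dd g$ also vanishes at $\eta'=\eta$. By continuity, it suffices to show that the Hessian of $g$ is positive definite at $\alpha=0$, $z=z'=0$, for every large $\tau$. By the formulas for $\dd g$, this Hessian depends only on the linearized flow.

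We begin with a model computation. Let $(A_c,B_*)$ be controllable and let $N_*$ be symmetric. Let $(x,p)$ solve $\dot x=A_cx+B_*B_*^\top p$, $\dot p=-A_c^\top p$, with initial value $(N_*\eta,\eta)$. Set
\begin{equation}\label{model}
q_\tau(\eta)=p(\tau)\cdot x(\tau)-\min\int_{-\tau}^{\tau}|v|^2\,\dd t ,
\end{equation}
where the minimum is over the controls that steer $(A_c,B_*)$ from $0$ to $x(\tau)$. Let $\cG_+$ and $\cG_-$ be the integrals of $e^{-tA_c}B_*B_*^\top e^{-tA_c^\top}$ over $[0,\tau]$ and $[-\tau,0]$, and let $P_\pm=\cG_\pm\pm N_*$. Since $e^{-\tau A_c}x(\tau)=P_+\eta$,
$$
q_\tau(\eta)=\eta^\top\big(P_+-P_+(P_++P_-)^{-1}P_+\big)\eta .
$$
A nonzero exponential polynomial with imaginary exponents is not square integrable on a half-line. By monotonicity and compactness of the unit sphere, the least eigenvalues of $\cG_\pm$ therefore tend to infinity. For large $\tau$ we get $P_\pm>0$, and the matrix of $q_\tau$ is $(P_+^{-1}+P_-^{-1})^{-1}>0$.

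In case (b), the tangent space to the manifold has center component $\{\xi=N_*\eta\}$. The matrix $N_*$ is symmetric, because $\eta\,\dd\xi=-\dd\Sigma$ is closed on the manifold. The Hessian is \eqref{model} with $B_*=M^{1/2}$, which proves (b).

In case (a), let $(x,p)$ be the solution of \eqref{lin} in $E^c$ that starts at $(\xi,\eta)=(0,\eta)$. The Hessian is the expression \eqref{model}, with the minimum now taken for the full pair $(\hat A,\hat B)$. We have $p_s=0$, and $(x_c,p_c)$ is the model solution for $B_*=B_c$ and $N_*=-N$. Fix $\tau_1$ such that $q_{\tau_1}>0$ for this model. Consider the control that is zero before $-\tau_1$, is the model minimizer on $[-\tau_1,\tau_1]$, and equals $\hat B^\top p$ after $\tau_1$. It reaches $x_c(\tau)$ exactly, and $x_s(\tau)$ up to $\OO(e^{-\gamma\tau}|\eta|)$. A correction of this size on $[\tau-1,\tau]$ removes the error. Since $\frac{\dd}{\dd t}(p\cdot x)=|\hat B^\top p|^2$ and $p$ grows at most polynomially, the Hessian is at least
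$$
q_{\tau_1}(\eta)-C\tau^de^{-\gamma\tau}|\eta|^2 .
$$
It is positive definite for large $\tau$.
\end{proof}

\subsection{The reduced problem}
Cut off $K_\alpha-K^{(2)}$ outside a small ball, so that the Hessian of $K_\alpha$ is uniformly close to that of $K^{(2)}$ on $\R^{2d}$. Define
\begin{equation}\label{Ldef}
L_\alpha(\xi,\dot\xi)=\max_{\eta\in\R^d}\big(\eta\cdot\dot\xi-K_\alpha(\xi,\eta)\big).
\end{equation}
Its Hessian is uniformly close to that of $\frac12|M^{-1/2}(\dot\xi-A_c\xi)|^2$. We take the ball so small that $\int L_\alpha$ is strictly convex on paths with fixed ends and duration at most $4\tau_0$. We then fix $r>0$ so small that the minimizers of duration between $1$ and $4\tau_0$ with ends in the closed ball $B_r\subset\R^d$ are small reduced orbits, to which the preceding results apply.

\begin{definition}
A \emph{reduced minimizer} is a path $\xi\in H^1([t_1,t_2],B_r)$ that minimizes $\int L_\alpha(\xi,\dot\xi)\,\dd t$ among such paths with the same ends. For small $(\xi,\dot\xi)$, the \emph{lift} $\Phi_\alpha(\xi,\dot\xi)$ is the pair formed by the state and the control at the point $(0,\zeta,0)$, where $\zeta=(\xi,\partial_{\dot\xi}L_\alpha)$.
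\end{definition}

Reduced minimizers exist by the direct method. We must show that they do not reach the boundary of $B_r$. For this we transfer \ref{H1} to the reduced problem.

\begin{lemma}\label{reddiss}
There is a function $\varrho\geq0$ on $B_r$, bounded away from zero outside each neighborhood of $0$, with the following property. Let $\tau\in[\tau_0,2\tau_0]$, let $q\geq1$ be an integer, let $\xi\in H^1([0,2q\tau],B_r)$, and set $\xi_j=\xi(2j\tau)$. Then
\begin{equation}\label{discdiss}
\sum_{j=0}^q\varrho(\xi_j)\leq\int_0^{2q\tau}L_\alpha\,\dd t+C\big(|\xi_0|+|\xi_q|+q|\alpha|\big).
\end{equation}
If $\rho\geq c|x|^4$, then $\varrho\geq c'|\xi|^4$ for some $c'>0$.
\end{lemma}

\begin{proof}
The integral is at least $\sum_jh^c_{2\tau}(\xi_j,\xi_{j+1})$. Each term is Lipschitz in $\alpha$, so we may take $\alpha=0$. Add two nodes equal to $0$ at each end. This changes the sum by $\OO(|\xi_0|+|\xi_q|)$.

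Join consecutive nodes by reduced orbits, and lift these orbits to $W^c$. At each interior node we have a corner of type (a), with a jump $\Delta\eta_j$. Round each corner on the interval $I_j$ between the two adjacent midpoints. We obtain an admissible trajectory from $0$ to $0$, whose cost equals $\int\rho$. In the sum of the identities \eqref{action} and the inequalities of Lemma~\ref{corner}(a), the terms in $\Sigma$ telescope. Hence
$$
\sum_j\Big(\int_{I_j}\rho\,\dd t+\kappa|\Delta\eta_j|^2\Big)\leq\sum_jh^c_{2\tau}(\xi_j,\xi_{j+1}).
$$
Let $\varrho(\xi)$ be the infimum of the bracket over all such corners located at $\xi$ and all $\tau\in[\tau_0,2\tau_0]$. This proves \eqref{discdiss}.

The rounded orbit is within $C|\Delta\eta_j|$ of the lift of the incoming reduced orbit. On $I_j$, its size is at most $C(|x(t)|+|x(t+1)|)$ whenever $[t,t+1]\subset I_j$. Therefore
$$
|\xi_j|\leq C\Big(\int_{I_j}|x|\,\dd t+|\Delta\eta_j|\Big).
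$$
Both lower bounds on $\varrho$ follow.
\end{proof}

\begin{lemma}\label{redconf}
Given $\eps>0$, there are $\alpha_0,t_0,\delta>0$ such that, for $|\alpha|\leq\alpha_0$ and large $T$, every reduced minimizer on $[0,T]$ comes from a reduced orbit with $|\zeta|\leq\eps$ on $[t_0,T-t_0]$. If its ends lie in $B_\delta$, this holds on $[0,T]$.
\end{lemma}

\begin{proof}
Choose $\tau\in[\tau_0,2\tau_0]$ such that $T$ is a multiple of $2\tau$. Between two nodes, compare the minimizer with the path that goes straight to $0$ in time $1$, rests there, and leaves in the same way. With \eqref{discdiss}, this gives
$$
\sum_{j=j_1}^{j_2}\varrho(\xi_j)\leq C_1\big(|\xi_{j_1}|+|\xi_{j_2}|\big)+C_1|\alpha|(j_2-j_1).
$$
Assume that $4C_1|\alpha|\leq\inf_{|\xi|\geq\delta}\varrho$. Then the number of consecutive nodes outside $B_\delta$ is bounded. If such a run is preceded and followed by nodes in $B_\delta$, the sum of $\varrho$ over the run is at most $4C_1\delta$. So all nodes between the first and the last visit to $B_\delta$ tend to $0$ with $\delta$.

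The unconstrained minimizers between these nodes are then arbitrarily small, and by strict convexity the path coincides with them. The constraint is inactive, so the path solves the Euler-Lagrange equation.
\end{proof}

\section{The turnpike theorem without hyperbolicity}\label{secmain}

\begin{theorem}\label{mainth}
Assume \ref{H1}--\ref{H3}, and let $2d$ be the number of purely imaginary roots of $\det\cE$. Let $L_\alpha$ be the Lagrangian \eqref{Ldef} on $\R^d$, let $\Phi_\alpha$ be the lift, and set $\mu=\gamma/8$. For every $\Theta\geq1$ and $\eps>0$, there are $\alpha_0,t_0,T_0,C>0$ such that the following holds for $|\alpha|\leq\alpha_0$ and $T\geq T_0$.
\begin{enumerate}[label={\rm(\roman*)}]
\item For every optimal pair $(x,u)$ of \eqref{prob} with $\Theta$-connected endpoints, there is a reduced minimizer $\xi$ on $[t_0,T-t_0]$, with $|\xi|+|\dot\xi|\leq\eps$, such that almost everywhere on this interval
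$$
\big\vert(x(t),u(t))-\Phi_\alpha(\xi(t),\dot\xi(t))\big\vert\leq C\big(e^{-\mu t}+e^{-\mu(T-t)}\big).
$$
\item For every reduced minimizer $\xi$ on $[0,T]$, there is an admissible pair $(x,u)$ on $[t_0,T-t_0]$, optimal between its endpoints, such that on this interval
$$
\big\vert(x(t),u(t))-\Phi_\alpha(\xi(t),\dot\xi(t))\big\vert\leq Ce^{-\mu T}.
$$
\item The least action of a path from $0$ to $0$ in $B_r$, divided by its duration, tends to $c_\alpha$ as the duration tends to infinity.
\end{enumerate}
The estimates in {\rm(i)} and {\rm(ii)} also hold for the costate.
\end{theorem}

\begin{proof}
Set $\tau=\tau_0$. We write $\simeq$ for equality up to $\OO(e^{-\gamma T/2})$. The functions $h_1$ and $h^c_1$ are Lipschitz. So, in either problem, a gap of this size at the end of a small orbit can be closed by modifying an arc of duration $1$, at a cost of the same size.

\medskip\noindent\emph{Proof of {\rm(i)}.}
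By Lemma~\ref{conf}, after removing two intervals of bounded length and renaming time, the trajectory comes from an arbitrarily small orbit $z=(a,\zeta,b)$ on $[-\tau,T+\tau]$. Let $\bar\zeta$ be its shadow on $[0,T]$. Take a reduced minimizer from $\bar\xi(0)$ to $\bar\xi(T)$. By Lemma~\ref{redconf}, it comes from an arbitrarily small reduced orbit $\zeta'$, and
\begin{equation}\label{better}
J^c(\zeta')\leq J^c(\bar\zeta).
\end{equation}
We attach to $\zeta'$ the boundary layers of $z$. Set
$$
\begin{aligned}
z_0&=(a(0),\bar\zeta(0),0),&\qquad z_0'&=(a(0),\zeta'(0),0),\\
z_1&=(0,\bar\zeta(T),b(T)),&\qquad z_1'&=(0,\zeta'(T),b(T)).
\end{aligned}
$$
Then $z_0\simeq z(0)$ and $z_1\simeq z(T)$. Let $z'$ be the forward orbit of $z_0'$ on $[0,T/2]$ and the backward orbit of $z_1'$ on $[T/2,T]$. The two halves lie in $W^{cs}$ and $W^{cu}$. Their center component is $\zeta'$, and the jump at $T/2$ is $\simeq0$. By Lemma~\ref{shadow}, the costs on $[0,T]$ are
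$$
J(z)\simeq J^c(\bar\zeta)+\Sigma(z_1)-\Sigma(z_0),\qquad J(z')\simeq J^c(\zeta')+\Sigma(z_1')-\Sigma(z_0').
$$

The pairs $(z_0,z_0')$ and $(z_1',z_1)$ are of type (a) in Lemma~\ref{corner}. Round them, follow $z'$ in between, and close the three gaps. This gives an admissible trajectory on $[-\tau,T+\tau]$ with the same endpoints as $z$. By optimality,
\begin{align*}
-Ce^{-\gamma T/2}&\leq J(z')-J(z)-G_\tau(z_0,z_0')-G_\tau(z_1',z_1)\\
&\leq J^c(\zeta')-J^c(\bar\zeta)-\kappa|\eta'(0)-\bar\eta(0)|^2+Ce^{-\gamma T/2},
\end{align*}
since the four terms in $\Sigma$ cancel. With \eqref{better}, we get $|\zeta'(0)-\bar\zeta(0)|\leq Ce^{-\gamma T/4}$. By \eqref{slow}, $|\zeta'-\bar\zeta|\leq Ce^{-\gamma T/8}$ on all of $[0,T]$. Lemma~\ref{shadow} now gives
$$
\big\vert z(t)-(0,\zeta'(t),0)\big\vert\leq C\big(e^{-\gamma t}+e^{-\gamma(T-t)}+e^{-\gamma T/8}\big),
$$
which proves (i).

\medskip\noindent\emph{Proof of {\rm(ii)}.}
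By Lemma~\ref{redconf}, after trimming and renaming time, the minimizer comes from an arbitrarily small reduced orbit $\zeta$ on $[-\tau,T+\tau]$. Let $z=(0,\zeta,0)$. By Lemma~\ref{conf}(ii), the states of $z$ at times $0$ and $T$ are joined by an optimal trajectory, which comes from a small orbit $z'$. Let $\bar\zeta'$ be its shadow.

Let $z_0'\in W^{cs}$ have the same $(x,\eta)$ as $z'(0)$, and let $z_1'\in W^{cu}$ have the same $(x,\eta)$ as $z'(T)$. By Lemma~\ref{shadow}, $z_0'\simeq z'(0)$ and $z_1'\simeq z'(T)$. The pairs $(z(0),z_0')$ and $(z_1',z(T))$ are of type (b). Let $\zeta_0',\zeta_1'$ be the center components of $z_0',z_1'$. Round the two corners in the reduced problem, follow $\bar\zeta'$ in between, and close the gaps. The resulting path stays in $B_r$. By minimality, \eqref{action} and Lemma~\ref{corner}(b),
\begin{align*}
-Ce^{-\gamma T/2}&\leq J^c(\bar\zeta')-J^c(\zeta)-G^c_\tau(\zeta(0),\zeta_0')-G^c_\tau(\zeta_1',\zeta(T))\\
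&\leq J(z')-J(z)-c|z_0'-z(0)|^2-c|z_1'-z(T)|^2+Ce^{-\gamma T/2}.
\end{align*}
Since $J(z')\leq J(z)$, the orbits $z'$ and $z$ differ by $\OO(e^{-\gamma T/4})$ at both ends. Lemma~\ref{shadow} and \eqref{slow} give $|z'-z|\leq Ce^{-\gamma T/8}$ on $[0,T]$.

\medskip\noindent\emph{Proof of {\rm(iii)}.}
In both problems, the minimizers from $0$ to $0$ are small orbits. By \eqref{action}, the shadow of the first and the lift of the second have the same cost as the original, up to a bounded term. Each can be completed to a loop at $0$ in time $2$ and at bounded cost. This gives both inequalities.
\end{proof}

\begin{remark}
If $d=0$, then $\Phi_\alpha$ is a steady pair, and (i) is the exponential turnpike theorem. For $d>0$, no condition is imposed on resonances, Jordan blocks or nonlinear terms. The reduced problem is always fully actuated, even when the original one has a single input.
\end{remark}

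\begin{corollary}\label{planar}
Assume \ref{H1}--\ref{H3}, and let $\alpha$ be small. If $d\leq1$, then $c_\alpha$ is attained by a steady pair. If $d=2$, it is attained by a steady pair or by a periodic trajectory.
\end{corollary}

\begin{proof}
We apply the classical graph argument of \cite{Mat} to the reduced problem. The time averages along reduced minimizers from $0$ to $0$ accumulate on an invariant probability measure with small support and mean action $c_\alpha$. Let $\Psi(\xi)$ be the infimum of $\int(L_\alpha-c_\alpha)$ over paths from $0$ to $\xi$ in $B_r$, of any duration. It is finite by Theorem~\ref{mainth}(iii), and Lipschitz.

On every path, $\int(L_\alpha-c_\alpha)$ is at least the increment of $\Psi$. By invariance and continuity, equality holds on all orbits in the support. If two of these orbits pass through the same $\xi$, their concatenation also realizes equality. It is therefore a minimizer, hence smooth, and the orbits coincide. So on the support, $\dot\xi$ is a continuous function of $\xi$.

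The support contains a recurrent orbit. For $d=1$ it is stationary. For $d=2$ it is stationary or periodic, since otherwise its crossings of a transversal segment would be strictly monotone, by the Jordan curve theorem. Its lift has mean cost $c_\alpha$.
\end{proof}

\section{The birth of a periodic turnpike}\label{sechopf}

\subsection{Statement}
Let $\alpha$ be scalar, and assume that there is a single simple oscillatory mode:
\begin{enumerate}[label={\rm (H\arabic*)},leftmargin=2.6em,start=4]
\item\label{H4} The purely imaginary roots of $\det\cE$ are $\pm i\omega$, with $\omega>0$, and they are double.
\end{enumerate}
Then $d=2$ and $\mathbb A$ is invertible. The origin continues to a steady extremal $(\bar x_\alpha,\bar u_\alpha,\bar p_\alpha)$, with running cost $\bar\ell_\alpha$. Let $\cE_\alpha$ be the operator \eqref{Edef} built from the linearization at this point and the Hessian of $\ell_\alpha-\bar p_\alpha\cdot f_\alpha$. Let $\Delta_\alpha(\nu)$ be the monic polynomial proportional to $\det\cE_\alpha(i\nu)$. The solutions of $\cE_\alpha(D)y=0$ correspond bijectively to those of the linearized Hamiltonian system $\dot z=\mathbb A_\alpha z$, so $\Delta_\alpha(\nu)=(-1)^n\det(i\nu-\mathbb A_\alpha)$. We assume that positivity is lost transversally:
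\begin{enumerate}[label={\rm (H\arabic*)},leftmargin=2.6em,start=5]
\item\label{H5} $\partial_\alpha\Delta_\alpha(\omega)<0$ at $\alpha=0$.
\end{enumerate}
We identify $\R^2$ with $\C$, keep the dot for the real scalar product, and set $\sigma=\eta\cdot i\xi$.

\begin{lemma}\label{normal}
Under \ref{H1}--\ref{H5}, the Darboux charts can be chosen so that
\begin{equation}\label{nf}
\begin{aligned}
K_\alpha={}&-\bar\ell_\alpha+\omega_\alpha\sigma+\tfrac12|\eta|^2+\tfrac12\lambda_\alpha|\xi|^2\\
&-\tfrac14\beta_\alpha|\xi|^4+\beta'_\alpha|\xi|^2\sigma+\beta''_\alpha\sigma^2+\OO(|\zeta|^6),
\end{aligned}
\end{equation}
where $\omega_0=\omega$, $\lambda_0=0$, and $\dd\lambda_\alpha/\dd\alpha>0$ at $\alpha=0$. The coefficient $\beta=\beta_0$ is nonnegative. It is positive if $\rho\geq c|x|^4$ in \ref{H1}.
\end{lemma}

\begin{proof}
Choose $x_c$ so that $A_c$ is the multiplication by $i\omega$. Then $A_cN+NA_c^\top$ ranges over all traceless symmetric matrices. After a scaling we may therefore take $M=I$, so that $K^{(2)}=\omega\sigma+\frac12|\eta|^2$.

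Move the steady extremal, which lies on $W^c$, to $\zeta=0$. By the normal form theorem for this quadratic part \cite{vdM}, there is a family of symplectic changes of variables, tangent to the identity for $\alpha=0$, after which $K_\alpha-\frac12|\eta|^2$ is a polynomial in $(|\xi|^2,\sigma)$ up to any prescribed order. This gives \eqref{nf}. The eigenvalues on $W^c$ are $\pm i\omega_\alpha\pm\sqrt{-\lambda_\alpha}$. Near $\nu=\omega$, the polynomial $\Delta_\alpha(\nu)$ is thus $(\nu-\omega_\alpha)^2-\lambda_\alpha$ times a positive factor, and \ref{H5} gives the sign of $\dd\lambda_\alpha/\dd\alpha$.

Along the path $\xi=r_1e^{i\omega t}$, we have $L_0=\frac14\beta r_1^4+\OO(r_1^6)$. Applying Lemma~\ref{reddiss} on long intervals, and then letting $r_1\to0$, gives both claims on $\beta$.
\end{proof}

\begin{theorem}\label{hopfth}
Assume \ref{H1}--\ref{H5} and $\beta\neq0$. For every $\Theta\geq1$, there are $\alpha_0,C,c>0$ such that the following holds for $|\alpha|\leq\alpha_0$.
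\begin{enumerate}[label={\rm(\roman*)}]
\item Up to a time shift, exactly one steady or periodic admissible pair has mean cost $c_\alpha$. Let $\Gamma_\alpha\subset X\times U$ be its range.
\item For $\alpha\leq0$, this pair is $(\bar x_\alpha,\bar u_\alpha)$. For $\alpha>0$, it has period $2\pi/\omega+\OO(\alpha)$, and over one period
$$
(x,u)(t)=\sqrt\alpha\,\Rea\Big(e^{i\omega t}\big(\cX(i\omega)y_0,\ \cU(i\omega)y_0\big)\Big)+\OO(\alpha),
$$
where $y_0\neq0$ is a fixed vector in the kernel of $\cE(i\omega)$. In that case
$$
c_\alpha=\bar\ell_\alpha-\frac{\lambda_\alpha^2}{4\beta}+\OO(\alpha^{5/2}).
$$
\item For every $T>0$, every optimal pair of \eqref{prob} with $\Theta$-connected endpoints satisfies \eqref{hopfest} for almost every $t\in[0,T]$.
\end{enumerate}
\end{theorem}

By \eqref{lower}, no admissible trajectory, periodic or not, has a lower long-run average cost than $\Gamma_\alpha$.

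\subsection{Proof of Theorem~\ref{hopfth}}
Write $\lambda=\lambda_\alpha$, and recall that $\beta>0$. By Theorem~\ref{mainth}(i) and the compactness of $X\times U$, it suffices to prove the estimate for a reduced minimizer on a long interval $[0,T]$, with $\zeta$ as small as we wish. We set $s=\min(t,T-t)$. By \eqref{nf},
\begin{equation}\label{ode}
\begin{aligned}
\dot\xi&=i\tilde\omega\xi+\eta+\OO(|\zeta|^5),\\
\dot\eta&=i\tilde\omega\eta-\lambda\xi+\beta_\alpha|\xi|^2\xi-2\beta_\alpha'\sigma\xi+\OO(|\zeta|^5),
\end{aligned}
\end{equation}
where $\tilde\omega=\omega_\alpha+\beta'_\alpha|\xi|^2+2\beta''_\alpha\sigma$ is real.

\medskip\noindent\emph{Step 1: a bound for all small orbits.}
Let $m=|\xi|^2$. The rotation terms cancel when $m$ is differentiated, and
\begin{equation}\label{virial}
\begin{aligned}
\ddot m&=2|\eta|^2-2\lambda m+2\beta_\alpha m^2+\OO\big(|\xi|^3|\eta|+|\zeta|^6\big)\\
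&\geq|\eta|^2+\beta m^2-2\lambda m .
\end{aligned}
\end{equation}
With $\lambda_+=\max(\lambda,0)$, consider the Keller-Osserman barrier
$$
\bar m=\beta^{-1}\big(4\lambda_++12t^{-2}+12(T-t)^{-2}\big).
$$
It satisfies $\ddot{\bar m}\leq\frac\beta2\bar m^2$, whereas $\ddot m\geq\frac\beta2m^2$ wherever $m>\bar m$. So $m-\bar m$ has no positive maximum, and $m\leq\bar m$. A small reduced orbit is a Lipschitz function of its positions at two times one unit apart, and $\zeta=0$ is an orbit. Hence
\begin{equation}\label{KO}
|\zeta(t)|\leq C\Big(\sqrt{\lambda_+}+\frac1{1+s}\Big).
\end{equation}
If $\lambda\leq0$, we also have $\ddot m\geq2|\lambda|m$. Comparison on $[t-s/2,t+s/2]$ gives
$$
m(t)\leq\frac{C}{s^2\cosh\big(\sqrt{2|\lambda|}\,s/2\big)} .
$$
This proves \eqref{hopfest} for $\alpha\leq0$.

From now on, $\lambda=\eps^2$ with $\eps>0$. Where $s\geq1/\eps$, we have $|\zeta|\leq C\eps$. Integrating \eqref{virial} against a cutoff function of width $1/\eps$ shows that the mean of $|\eta|^2$ on intervals of that length is $\OO(\eps^4)$. By \eqref{ode}, $|\eta|$ has Lipschitz constant $\OO(\eps^3)$ there. Thus $|\eta|\leq C\eps^2$ where $s\geq3/\eps$.

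\medskip\noindent\emph{Step 2: minimizers approach a circle.}
Write
$$
\xi=\eps e^{i\omega_\alpha t}Y(\eps t),\qquad \eta=\eps^2e^{i\omega_\alpha t}P(\eps t).
$$
Where $s\geq3/\eps$, the functions $Y$ and $P$ are bounded, $Y'=P+\OO(\eps)$, and $P'=\OO(1)$. Uniformly on bounded sets of $(Y,Y')$,
\begin{equation}\label{GL}
L_\alpha=\bar\ell_\alpha-\frac{\eps^4}{4\beta}+\eps^4\Big(\frac12|Y'|^2+\frac\beta4\big(|Y|^2-\beta^{-1}\big)^2+\OO(\eps)\Big).
\end{equation}
We claim that for every $\delta>0$ there is $s_0$ such that, for small $\eps$,
\begin{equation}\label{near}
\big\vert|Y|-\beta^{-1/2}\big\vert+|P|\leq\delta\qquad\text{wherever }s\geq s_0/\eps .
\end{equation}
Otherwise, along a sequence with $\eps\to0$, translates of $Y$ converge in $C^1_{\rm loc}(\R)$ to a bounded function that is not a constant of modulus $\beta^{-1/2}$. By \eqref{GL}, the limit minimizes the energy $\int\frac12|Y'|^2+\frac\beta4(|Y|^2-\beta^{-1})^2$ under compactly supported Lipschitz perturbations.

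On an interval $[t_1,t_2]$ of length at least $3$, compare the limit with the path that moves radially to the circle in time $1$, rotates uniformly, and leaves radially. If $\delta_1,\delta_2$ are the distances of $Y(t_1),Y(t_2)$ to the circle, the energy on this interval is at most
$$
C\big(\delta_1^2+\delta_2^2+(t_2-t_1)^{-1}\big).
$$
The total energy is therefore finite. We can then let $t_1\to-\infty$ and $t_2\to\infty$ with $\delta_1,\delta_2\to0$. The total energy is zero, a contradiction.

\medskip\noindent\emph{Step 3: one periodic orbit on each energy level.}
Introduce coordinates $(w_1,w_2,\theta,j)$ by
$$
\xi=\eps w_1e^{i\theta},\qquad \eta=\eps^2(w_2+ij/w_1)e^{i\theta}.
$$
Then $\eta\,\dd\xi=\eps^3(w_2\,\dd w_1+j\,\dd\theta)$ and $\sigma=\eps^3j$. Write the constant value of the Hamiltonian as $K_*=-\bar\ell_\alpha+\eps^3\omega_\alpha E$. In the region \eqref{near}, $w$ is within $\delta$ of $w^*=(\beta^{-1/2},0)$, and $E=\OO(\delta+\eps)$. Solving $K_\alpha=K_*$ for $j$ gives $j=E-\eps\mathcal H/\omega$, where
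$$
\mathcal H(w,\theta,E)=\frac{w_2^2}2+\frac{E^2}{2w_1^2}+\frac{w_1^2}2-\frac{\beta w_1^4}4+\OO(\eps).
$$
The remainder is $2\pi$-periodic in $\theta$ and is estimated in $C^2$.

Since $\dot\theta=\omega+\OO(\eps|j|+\eps^2)$, we can use $\eps\theta/\omega$ as time. Then $w$ solves Hamilton's equations for $\mathcal H$, which read
$$
w'=\begin{pmatrix}0&1\\2&0\end{pmatrix}(w-w^*)+g(w,\theta,E).
$$
Here $g(w^*,\theta,E)=\OO(E^2+\eps)$, and $g$ has Lipschitz constant $\OO(\delta+\eps)$ in $(w,E)$. The matrix is hyperbolic. Fix $\delta$ small, and then take $\eps$ small. By the contraction principle, there is a unique solution $w_E$ that stays within $\delta$ of $w^*$ for all times. By uniqueness, it is $2\pi$-periodic in $\theta$. It satisfies $w_E-w^*=\OO(E^2+\eps)$, and it is Lipschitz in $E$, uniformly in $\eps$. The difference $w-w_E$ solves a linear equation whose matrix is uniformly close to the hyperbolic one. Hence
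\begin{equation}\label{saddle}
|w-w_E|\leq Ce^{-c\eps s}\qquad\text{wherever }s\geq s_0/\eps .
\end{equation}

The integral of $\eps^{-3}\eta\,\dd\xi$ over one turn of $w_E$ is
$$
I(E)=2\pi E+\frac\eps\omega\int_0^{2\pi}\big(w_2\,\partial_{w_2}\mathcal H-\mathcal H\big)\,\dd\theta .
$$
The last integral is bounded and Lipschitz in $E$. So $I$ has a unique zero $E_0=\OO(\eps)$, and $|I(E)|\geq|E-E_0|$. Let $\Gamma^c_\alpha$ be the reduced periodic orbit given by $w_{E_0}$.

\medskip\noindent\emph{Step 4: optimality selects the energy level.}
Assume that $T\geq8s_0/\eps$. Let $t_1=T/2$, and let $t_2$ be the time at which $\theta$ has increased by $2\pi$. The derivative of $w-w_E$ with respect to $\theta$ is $\OO(\eps|w-w_E|)$. By \eqref{saddle},
$$
|\xi(t_2)-\xi(t_1)|\leq C\eps^2e^{-c\eps T},
$$
and
$$
\int_{t_1}^{t_2}(L_\alpha+K_*)\,\dd t=\int_{t_1}^{t_2}\eta\,\dd\xi=\eps^3\big(I(E)+\OO(e^{-c\eps T})\big).
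$$
We build two competitors, by deleting this turn or by running through it twice. The gradient of $L_\alpha$ is $\OO(\eps)$ here, so closing the gap in unit time costs $\OO(\eps^3e^{-c\eps T})$.

To restore the duration, we stretch time on $[T/4,3T/8]$ by a factor $\chi=1+\OO(1/T)$. The function
$$
\chi\longmapsto\int_{T/4}^{3T/8}\big(L_\alpha(\xi,\dot\xi/\chi)+K_*\big)\chi\,\dd t
$$
has derivative zero at $\chi=1$, because $L_\alpha+K_*=\eta\cdot\dot\xi$. Its second derivative is $\OO(\eps^2T)$. So the stretching costs $\OO(\eps^2/T)$. Both competitors have the same ends and the same duration as $\xi$. By minimality,
$$
\eps^3|I(E)|\leq C\big(\eps^3e^{-c\eps T}+\eps^2/T\big),\qquad\text{so that}\qquad|E-E_0|\leq\frac C{\eps T}.
$$

\medskip\noindent\emph{Step 5: conclusion.}
Where $s\geq4s_0/\eps$, Steps 3 and 4 give
$$
\dist(\zeta(t),\Gamma^c_\alpha)\leq C\eps e^{-c\eps s}+\frac CT\leq C'\,\frac{e^{-c\eps s/2}}{1+s}+\frac CT .
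$$
Where $s\leq4s_0/\eps$, the last bound follows from \eqref{KO}, since $\Gamma^c_\alpha$ has size $\OO(\eps)$. Define $\Gamma_\alpha$ as the lift of $\Gamma^c_\alpha$ for $\alpha>0$, and as the steady pair for $\alpha\leq0$. We have proved (iii), together with the same estimate for the costate.

Apply this estimate to $x^0=x^1=0$, and let $T\to\infty$. The time averages along the optimal orbits converge to the unique invariant probability measure on the orbit that defines $\Gamma_\alpha$. So $\Gamma_\alpha$ has mean cost $c_\alpha$.

Conversely, consider a steady or periodic pair with mean cost $c_\alpha$. It is optimal on every interval, since an improvement could be repeated periodically, against \eqref{lower}. The mean of $\rho$ along it is $\OO(|\alpha|)$, so it passes through a small state. Apply the estimate between two passages that are more and more distant. The corresponding Hamiltonian orbit must be the one that defines $\Gamma_\alpha$. This proves (i).

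On $\Gamma^c_\alpha$ we have $w-w^*=\OO(\eps)$ and $j=\OO(\eps)$. Hence $\dot\theta=\omega+\OO(\alpha)$, $|\xi|=\sqrt{\lambda/\beta}+\OO(\alpha)$ and $\eta=\OO(\alpha^{3/2})$. The linearized lift of $(\xi,\eta)=(e^{i\omega t},0)$ is a nonzero solution of \eqref{lin} with $v=0$, so its flat output lies in the kernel of $\cF(D)$. The value of $c_\alpha$ is read from \eqref{GL}. This proves (ii). \qed

\begin{remark}
For $\alpha=0$, the bound $C/(1+s)$ cannot be replaced by $\mathrm o(1/s)$. Take reduced minimizers from a small $\xi^0\neq0$ to $0$, and let $T\to\infty$. They accumulate on a nonzero small reduced orbit on $[0,\infty)$. By Theorem~\ref{mainth}(ii), the improved bound would give $|\zeta|=\mathrm o(1/t)$ on this orbit. Integrating \eqref{virial} against a cutoff function, we would get $\int_t^{2t}\psi=\mathrm o(t^{-3})$ for $\psi=|\xi|^4+|\eta|^2$. But \eqref{ode} gives $|\dot\psi|\leq C\psi^{5/4}$, so that $\psi\geq c(1+t)^{-4}$, a contradiction.
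\end{remark}

\begin{remark}
The term $1/T$ in \eqref{hopfest} comes from fitting the phase of the oscillation to a prescribed horizon. By \eqref{saddle}, it disappears for large $T$ if the distance is measured to the nearby periodic extremal $w_E$, which depends on the trajectory.
\end{remark}

\section{Conclusion and perspectives}\label{secconc}

Under \ref{H1}--\ref{H3}, the roots of the reduced Euler-Lagrange operator keep their meaning when hyperbolicity fails. Those with nonzero real part still produce the boundary layers. The $2d$ imaginary ones produce a variational problem in $\R^d$, which takes the place of the static optimization problem. With one simple oscillatory mode, transversality and a nonzero quartic coefficient, that problem can be solved, and the turnpike becomes periodic.

Our results are global in the trajectory and uniform in the horizon, but local in the parameter. They do not describe transitions in which a distant regime overtakes the steady state, since \ref{H1} fails at such a point. They also require the strong Legendre condition, so the drop of order studied in \cite{FLT} is not covered. It would be interesting to combine the two degeneracies. Another question is whether Lemma~\ref{corner} extends to parabolic equations, where the center modes are still finite in number but gaps can no longer be closed by exact controllability.

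\small
\begin{thebibliography}{99}

\bibitem{AB}
Z. Artstein, I. Bright,
\textit{Periodic optimization suffices for infinite horizon planar optimal control},
SIAM J. Control Optim. {\bf 48} (2010), 4963--4986.

\bibitem{BN}
J. Benhabib, K. Nishimura,
\textit{The Hopf bifurcation and the existence and stability of closed orbits in multisector models of optimal economic growth},
J. Econom. Theory {\bf 21} (1979), 421--444.

\bibitem{Ber}
P. Bernard,
\textit{Symplectic aspects of Mather theory},
Duke Math. J. {\bf 136} (2007), 401--420.

\bibitem{BKZ}
P. Bernard, V. Kaloshin, K. Zhang,
\textit{Arnold diffusion in arbitrary degrees of freedom and normally hyperbolic invariant cylinders},
Acta Math. {\bf 217} (2016), 1--79.

\bibitem{BG}
D. S. Bernstein, E. G. Gilbert,
\textit{Optimal periodic control: the $\pi$ test revisited},
IEEE Trans. Automat. Control {\bf 25} (1980), 673--684.

\bibitem{BFG}
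S. Bittanti, G. Fronza, G. Guardabassi,
\textit{Periodic control: a frequency domain approach},
IEEE Trans. Automat. Control {\bf 18} (1973), 33--38.

\bibitem{Col}
F. Colonius,
\textit{Optimal Periodic Control},
Lecture Notes in Math. {\bf 1313}, Springer, Berlin, 1988.

\bibitem{DLS}
A. Delshams, R. de la Llave, T. M. Seara,
\textit{Geometric properties of the scattering map of a normally hyperbolic invariant manifold},
Adv. Math. {\bf 217} (2008), 1096--1153.

\bibitem{FKJB}
T. Faulwasser, M. Korda, C. N. Jones, D. Bonvin,
\textit{On turnpike and dissipativity properties of continuous-time optimal control problems},
Automatica {\bf 81} (2017), 297--304.

\bibitem{Fen}
N. Fenichel,
\textit{Asymptotic stability with rate conditions II},
Indiana Univ. Math. J. {\bf 26} (1977), 81--93.

\bibitem{FLT}
M. Fliess, C. Lobry, E. Tr\'elat,
\textit{A flatness proof of the exponential turnpike phenomenon for linear-quadratic optimal control problems},
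arXiv:2604.05511, 2026.

\bibitem{Kar}
S. Karuturi,
\textit{Phase transitions in turnpike theory for mean-field games},
arXiv:2605.20213, 2026.

\bibitem{LM}
A. Leizarowitz, V. J. Mizel,
\textit{One dimensional infinite-horizon variational problems arising in continuum mechanics},
Arch. Rational Mech. Anal. {\bf 106} (1989), 161--194.

\bibitem{MZ}
M. Marcus, A. J. Zaslavski,
\textit{The structure of extremals of a class of second order variational problems},
Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire {\bf 16} (1999), 593--629.

\bibitem{Mat}
J. N. Mather,
\textit{Action minimizing invariant measures for positive definite Lagrangian systems},
Math. Z. {\bf 207} (1991), 169--207.

\bibitem{vdM}
J.-C. van der Meer,
\textit{The Hamiltonian Hopf Bifurcation},
Lecture Notes in Math. {\bf 1160}, Springer, Berlin, 1985.

\bibitem{Mie}
A. Mielke,
\textit{Hamiltonian and Lagrangian Flows on Center Manifolds},
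Lecture Notes in Math. {\bf 1489}, Springer, Berlin, 1991.

\bibitem{SZ}
N. Sakamoto, E. Zuazua,
\textit{The turnpike property in nonlinear optimal control -- A geometric approach},
Automatica {\bf 134} (2021), 109939.

\bibitem{SSTC}
L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev, L. O. Chua,
\textit{Methods of Qualitative Theory in Nonlinear Dynamics, Part I},
World Scientific, Singapore, 1998.

\bibitem{T23}
E. Tr\'elat,
\textit{Linear turnpike theorem},
Math. Control Signals Systems {\bf 35} (2023), 685--739.

\bibitem{TZ15}
E. Tr\'elat, E. Zuazua,
\textit{The turnpike property in finite-dimensional nonlinear optimal control},
J. Differential Equations {\bf 258} (2015), 81--114.

\bibitem{TZ25}
E. Tr\'elat, E. Zuazua,
\textit{Turnpike in optimal control and beyond: a survey},
arXiv:2503.20342, 2025.

\bibitem{Wil}
J. C. Willems,
\textit{Least squares stationary optimal control and the algebraic Riccati equation},
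IEEE Trans. Automat. Control {\bf 16} (1971), 621--634.

\end{thebibliography}
\end{document}
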